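# The Corrections in Dykstra's Algorithm with Half-spaces Need Not Converge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bregman, Censor, Reich and Zepkowitz-Malachi proved that, under Slater's condition, Dykstra's algorithm still finds the nearest point when the sets are replaced by suitable half-spaces. We show that this theorem does not extend to the corrections, which are the dual variables of the method. Both of our examples use the Euclidean distance and cyclic control, and satisfy Slater's condition.

The first has three piecewise linear constraints in $R^4$. With subgradient half-spaces, the corrections approach a limit cycle for a nonempty open set of starting points.

The second has three polynomial constraints in the plane, tangent half-planes and one particular starting point. Every point of a segment of dual solutions is a cluster point of the corrections. Moreover, the best of the first $k$ iterates has error of order $k^{-1/2}$ for infinitely many $k$, which is the worst order possible under Slater's condition. Dykstra's original algorithm converges linearly on the same data.

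## 1 Introduction

The algorithm of Dykstra [9] and Boyle and Dykstra [6] computes the point of an intersection of convex sets nearest to a given point. It keeps one *correction* vector for each set, and Han [10] identified these vectors as the variables of a dual problem. Every step changes one correction by the negative of the change in the iterate, so the corrections converge whenever the iterates converge linearly. Deutsch and Hundal [8] proved linear convergence for half-spaces. Wang and Pong [17] proved it, under regularity assumptions, for many curved sets.

Iusem and Svaiter [11], [12] replaced the projection onto a set by a projection onto at most two half-spaces. Bregman, Censor, Reich and Zepkowitz-Malachi [7] included that method in their $\delta$-super half-space ($\delta$-SHS) algorithm. Under Slater's condition their proof shows that the iterates converge and that the corrections are bounded. Convergence of the dual sequence is obtained in [12] for linear constraints. We know of no earlier work that decides the question for nonlinear constraints.

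Rates for methods of this kind were studied by Pang. For Haugazeau's algorithm, which stores a single half-space, he proved an $O(k^{-1/2})$ error bound under a linear metric inequality [14]. He also gave a lower bound for problems with many variables and constraints, and an example with two half-spaces whose error decays no faster than $1/k$. In [15] he obtained the rate $O(1/k)$ for the dual value with one constraint, and $O(k^{-1/3})$ for a distributed variant with several.

Nonconvergent iterates are known for other convex methods. Bolte and Pauwels [5] treat block coordinate descent, and Bolte, Combettes and Pauwels [4] treat the Frank–Wolfe algorithm. Those examples use functions interpolated from infinitely many prescribed level sets.

In this paper we show that the corrections of the $\delta$-SHS algorithm can diverge for constraints given by elementary formulas.

* Theorem 6 concerns the six linear inequalities $y\pm Ku_i\le0$, $i=1,2,3$, with $K$ slightly larger than 2. If they are processed one at a time, the corrections converge by [8]. We group them in pairs and add a redundant inequality to each pair. The corrections then circulate forever, for an open set of starting points. The construction couples three zigzags like the one in [14]. The cycling takes place in logarithmic time, as in Shapley's example for fictitious play [16].
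* Theorem 9 concerns two osculating curves and an inactive half-plane. It gives divergence of the corrections, and the lower bound $k^{-1/2}$ along a subsequence, on one fixed planar problem. Its long phases resemble the stalling studied in [1], but they recur infinitely often.

Section 5 realizes Theorem 9 with quartic polynomials and with ellipses, and gives a variant with only two constraints.

## 2 The δ-SHS Algorithm and Its Corrections

We seek the orthogonal projection $x^*$ of $x^0\in R^n$ onto $Q=\cap_{i=1}^mQ_i$, where $Q_i=\{x\mid q_i(x)\le0\}$.

* **Assumption (A1).** The functions $q_i:R^n\to R$ are convex.
* **Assumption (A2).** Some point $\bar x$ satisfies $q_i(\bar x)<0$ for all $i$.
* **Assumption (A3).** For some $T$, any $T$ consecutive terms of the control sequence $\{i(k)\}$ include every index.

**Definition 1** Fix $\delta>0$. A *cut*, or $\delta$-SHS, at $x\notin Q_i$ is a closed half-space $S\supseteq Q_i$ with $\operatorname{dist}(x,S)\ge\delta q_i(x)$.

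The *subgradient cut* is $\{z\mid q_i(x)+\langle v,z-x\rangle\le0\}$, where $v\in\partial q_i(x)$. The *nearest point cut* is $\{z\mid\langle x-P_{Q_i}x,z-P_{Q_i}x\rangle\le0\}$. Since $q_i$ is Lipschitz on bounded sets, both satisfy Definition 1 with a fixed $\delta$ when $x$ stays bounded.

The following is Algorithm 8 of [7] for the objective $\frac12\|x-x^0\|^2$.

**Algorithm 2**

1. **Initialization.** Start at $x^0$, with $a_i^0=0$ and $\alpha_i^0=0$. Write $L_i^k=\{x\mid\langle a_i^k,x\rangle\le\alpha_i^k\}$.
2. **Iterative step.** Let $i=i(k)$ and $z^k=x^k+a_i^k$.
   * If $x^k\in Q_i$, let $x^{k+1}$ be the projection of $z^k$ onto $L_i^k$.
   * Otherwise choose a cut $S$ at $x^k$, and let $x^{k+1}$ be the projection of $z^k$ onto $L_i^k\cap S$.
3. **Update.** Put $a_i^{k+1}=z^k-x^{k+1}$ and $\alpha_i^{k+1}=\langle a_i^{k+1},x^{k+1}\rangle$. The other pairs are unchanged.

By induction, $Q_i\subseteq L_i^k$ and
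$$x^k+\sum_i a_i^k=x^0.\tag{1}$$
A *dual solution* is a tuple $(a_i)$ such that $\sum_i a_i=x^0-x^*$ and each $a_i$ lies in the normal cone of $Q_i$ at $x^*$.

The next proposition is the benchmark for our examples. It combines the monotonicity found in [7] with a standard recurrence for block descent methods (compare [2], [15]).

**Proposition 3** *Under (A1)–(A3), $\|x^k-x^*\|=O(k^{-1/2})$. The corrections are bounded, and all their cluster points are dual solutions.*

**Proof.** For $z\in Q$ put
$$E_k(z)=\tfrac12\|x^k-z\|^2+\sum_i(\alpha_i^k-\langle a_i^k,z\rangle).$$
All its terms are nonnegative. With $i=i(k)$, the update gives
$$E_k(z)-E_{k+1}(z)=\tfrac12\|x^{k+1}-x^k\|^2+\alpha_i^k-\langle a_i^k,x^{k+1}\rangle\ge\tfrac12\|x^{k+1}-x^k\|^2.$$
Hence $\{x^k\}$ is bounded, independently of $\delta$. If the ball $B(\bar x,r)$ lies in $Q$, then $r\|a_i^k\|\le E_0(\bar x)$, so the corrections are bounded too.

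Translate so that $x^*=0$, and write $E_k=E_k(0)$. Let $x=x^{k+T}$ and $d=\sum_{l=k}^{k+T-1}\|x^{l+1}-x^l\|$. Then $d^2\le2T(E_k-E_{k+T})$. Every index is used in these $T$ steps, so $\alpha_i^{k+T}=\langle a_i^{k+T},x\rangle+O(d)$. By Definition 1 and Lipschitz continuity, also $q_i(x)\le Cd$. If $\lambda_i^*$ are Karush–Kuhn–Tucker multipliers, then (1) and the subgradient inequality yield
$$E_{k+T}\le\langle x^0,x\rangle+O(d)\le\sum_i\lambda_i^*q_i(x)+O(d)\le C'd.$$
Thus $E_{k+T}^2\le C''(E_k-E_{k+T})$. Distinguishing whether or not $E_{k+T}\le E_k/2$, we see that $1/E_k$ grows by a fixed positive amount every $T$ steps, unless $E_k$ reaches zero. So $E_k=O(1/k)$, which gives the rate. It also gives $\alpha_i^k\to0$, and the last claim follows from $Q_i\subseteq L_i^k$ and (1). ∎

Below, $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $|a/b|$ stays between positive constants.

## 3 Divergence for Piecewise Linear Constraints

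### 3.1 The Constraints

Write $x=(u_1,u_2,u_3,y)\in R^4$. For $K>2$, $0<p_i<1.8$ and $t_i>0$, define
$$q_i(x)=\max\{\,y+Ku_i,\ \ y-Ku_i,\ \ 1.01(y+p_iu_i-t_i)\,\},\qquad i=1,2,3.\tag{2}$$
Then $Q_i$ is the wedge $\{y+K|u_i|\le0\}$, and (A1) and (A2) hold. We use subgradient cuts and the control $1,2,3,1,2,3,\dots$. Only the $u_i$- and $y$-components of $a_i$ can be nonzero. We call them $A_i$ and $\lambda_i$.

The corrections will follow the system
$$\dot\xi_j=\beta\Big(\frac1{v_{j-1}}-\frac1{v_j}\Big),\qquad\dot v_j=\frac1{\xi_j}-v_j,\qquad\xi_1+\xi_2+\xi_3=3,\tag{3}$$
where $\beta=K^2/2$ and indices are taken modulo 3. We need two lemmas.

**Lemma 4** *For all $\beta>2$ sufficiently close to 2, system (3) has a nonconstant, hyperbolic, attracting periodic orbit $\Gamma$. It shrinks to the equilibrium $\xi_j=v_j=1$ as $\beta\downarrow2$. The vector $\xi$ is not constant on $\Gamma$.*

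**Proof.** We use the supercritical Hopf bifurcation theorem [13, Chapters 3 and 5]. It gives such an orbit for a smooth family of systems if the following hold at the critical parameter value.

(a) The linearization has a simple pair of nonzero imaginary eigenvalues $s,\bar s$, and its other eigenvalues have negative real parts.

(b) $\operatorname{Re}\,ds/d\beta>0$.

(c) On the center manifold the system has the normal form $\dot w=sw+\gamma|w|^2w+O(|w|^4)$, with $\operatorname{Re}\gamma<0$.

Let $\zeta=e^{\pi\mathrm i/3}$ and $\omega=\zeta^2$. Introduce complex coordinates $X,Z$ and a real coordinate $Z_0$ by
$$\xi_j=1+2\operatorname{Re}(X\omega^j),\qquad v_j=1+Z_0+2\operatorname{Re}(Z\omega^j).$$
Put $D=\beta(1-\bar\omega)$. Omitting terms of order four and higher, (3) becomes
$$\begin{aligned}
\dot X&=D\,(Z-\bar Z^2-2Z_0Z+3|Z|^2Z+3Z_0\bar Z^2+3Z_0^2Z),\\
\dot Z&=-Z-X+\bar X^2-3|X|^2X,\\
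\dot Z_0&=-Z_0+2|X|^2-X^3-\bar X^3.
\end{aligned}\tag{4}$$
The eigenvalues are $-1$, the roots of $s^2+s+D=0$, and their conjugates. At $\beta=2$ we have $D=3+\sqrt3\,\mathrm i$, and the roots are $s=-\sqrt3\,\mathrm i$ and $-1+\sqrt3\,\mathrm i$. This proves (a). Moreover,
$$\operatorname{Re}\frac D{1+2s}=-\frac3{13}.\tag{5}$$
Since $ds/d\beta=-D/(2(1+2s))$ at $\beta=2$, (b) follows.

For (c), substitute $\dot w=sw+\gamma|w|^2w$ and
$$Z=w+\zeta\bar w^2,\qquad X=-2\bar\zeta w+\zeta\bar w^2+\chi|w|^2w,\qquad Z_0=8|w|^2+\operatorname{Re}(\chi_0w^3)$$
into (4). The linear terms agree because $1+s=2\bar\zeta$ and $D=-2\bar\zeta s$. The quadratic terms agree because $2\bar s\zeta=D(\zeta-1)$ and $2\bar s\zeta=-2\zeta+4\zeta^2$.

The last equation has only the cubic terms $w^3$ and $\bar w^3$. They determine $\chi_0$, since $3s\ne-1$. The first two equations have only the cubic term $|w|^2w$, and require
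$$s\chi-2\bar\zeta\gamma=-D(13+2\bar\zeta),\qquad\gamma=-\chi-4+24\bar\zeta.$$
Eliminating $\chi$ and using $\bar\zeta^2=\bar\zeta-1$, we obtain
$$(1+2s)\gamma=s(-4-2\bar\zeta-4\bar\zeta^2)=-6s\bar\zeta=3D.$$
We have solved the invariance equation of the center manifold through order three, and $\operatorname{Re}\gamma=-9/13$ by (5). This proves (c).

Finally, if $\xi$ were constant on $\Gamma$, then $v_j$ would converge to $1/\xi_j$ by (3), and $\Gamma$ would be a point. ∎

**Lemma 5** *Consider a step with index $i$ and stored data $A=A_i$, $\lambda=\lambda_i$, $\alpha=\alpha_i$, where $|A|<K\lambda$ and $\alpha>0$. Suppose that $0<y\le18|u_i|$, and let $\sigma=\operatorname{sign}u_i$. Put*
$$c'=\frac{K\alpha}{K\lambda-\sigma A},\qquad A'=A+u_i+\frac{\sigma c'}K,\qquad\lambda'=\lambda+y-c'.$$
*If $|A'|<K\lambda'$ and $\sigma(A'\lambda-A\lambda')>0$, then the step replaces $(u_i,y)$ by $(-\sigma c'/K,\,c')$, and the new correction is $(A',\lambda')$.*

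**Proof.** The bound on $y$ makes $y+\sigma Ku_i$ positive and strictly larger than the other two pieces in (2). So the cut is $\{y+\sigma Ku_i\le0\}$. The proposed point lies on its boundary and on the boundary of $L_i$.

Write $(A',\lambda')=\eta_1(A,\lambda)+\eta_2(\sigma K,1)$. Then
$$\eta_1=\frac{K\lambda'-\sigma A'}{K\lambda-\sigma A}>0,\qquad\eta_2=\frac{\sigma(A'\lambda-A\lambda')}{K\lambda-\sigma A}>0.$$
These are the optimality conditions for the projection. ∎

### 3.2 The Limit Cycle Theorem

**Theorem 6** *For every $K>2$ sufficiently close to 2, there are numbers $p_i,t_i$ in (2) and a neighborhood $U$ of $(0,0,0,1)$ with the following property. For every $x^0\in U$, Algorithm 2 with cyclic control and subgradient cuts satisfies:*

*(i) every step makes a cut, at a point where $q_{i(k)}$ is differentiable;*

*(ii) $x^*=0$ and $\|x^k\|\asymp1/k$;*

*(iii) the cluster points of $(a_1^k,a_2^k,a_3^k)$ form a closed curve that is not a single point.*

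**Proof.** There are three steps. Step 1 identifies a regime in which the algorithm discretizes a perturbation of (3). Step 2 shows that this regime persists near $\Gamma$. Step 3 shows that the algorithm enters it. We write $x^0=(b_1,b_2,b_3,y^0)$, and take $K$ so close to 2 that $\Gamma$ is as near the equilibrium as needed.

**Step 1:** Call the state at the end of a cycle *regular* if there are a sign $\sigma$ and numbers $c_i>0$ such that the last step with index $i$ ended at $u_i=\sigma c_i/K$, $y=c_i$. By (1) and the definition of $\alpha_i$,
$$A_i=b_i-\sigma c_i/K,\qquad\alpha_i=c_i(K\lambda_i+\sigma A_i)/K,\qquad\lambda_1+\lambda_2+\lambda_3+c_3=y^0.$$
When Lemma 5 applies, the next cycle reverses $\sigma$ and gives
$$c_i'=c_i\,\frac{K\lambda_i+\sigma b_i-c_i/K}{K\lambda_i-\sigma b_i+c_i/K},\qquad\lambda_i'=\lambda_i+c_{i-1}'-c_i',\tag{6}$$
where $c_0'$ stands for $c_3$.

Apply (6) twice, starting with $\sigma=1$. At $c=0$ the two fractions are reciprocal. Taylor expansion in $c$ therefore gives
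$$\lambda_i''=\lambda_i+P_i+O(\|c\|^2),\qquad c_i''=c_i\big(1+R_i+O(\|c\|^2)\big),$$
where $P_i$ and $R_i$ are linear in $c$, with coefficients smooth in $(\lambda,b)$. For $b=0$,
$$P_i=2(c_{i-1}-c_i),\qquad R_i=-\frac{2c_i}{\beta\lambda_i}.$$

Number the cycles by $n$, starting from a large value $n_0$ to be chosen. Define $W_n=(\xi,v)$ by
$$\xi_1=\frac{3\lambda_1}{y^0},\quad\xi_2=\frac{3\lambda_2}{y^0},\quad\xi_3=3-\xi_1-\xi_2,\qquad v_i=\frac\beta{3nc_i}.$$
Suppose that all coordinates of $W_n$ lie in $[0.9,1.1]$, that $x^0$ is near $(0,0,0,1)$, and that $n$ is large. Then the $A_i$ are small, the $\lambda_i$ exceed $1/4$, and the heights $y$ occurring in the next two cycles have ratios less than 2. Also
$$\sigma(A'\lambda-A\lambda')=\lambda(c_i+c_i')/K-\sigma A(y-c_i')>0.$$
So Lemma 5 does apply to all six steps. We obtain, uniformly,
$$W_{n+2}=W_n+\frac2nF(W_n;x^0)+O(n^{-2}).\tag{7}$$
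Here $F$ is smooth and does not depend on $p_i,t_i$. For $x^0=(0,0,0,1)$ it is the vector field (3).

**Step 2:** We use the usual comparison of such a recursion with its flow (compare [3]). A hyperbolic attracting orbit persists under small smooth perturbations, with locally uniform exponential attraction. Thus, for $x^0$ in a neighborhood $U_0$ of $(0,0,0,1)$, the field $F(\cdot\,;x^0)$ has a periodic orbit $\Gamma(x^0)$ close to $\Gamma$, on which $\xi$ is not constant.

There are also $\rho>0$ and a time $S$, larger than the periods of these orbits, with the following property. Every solution starting within $\rho$ of $\Gamma(x^0)$ has its coordinates in $[0.95,1.05]$, and at all times beyond $S$ its distance from $\Gamma(x^0)$ is at most half the initial distance.

Divide the recursion (7) into blocks in which the step sizes $2/n$ have sum in $[S,S+1]$. Suppose a block starts at index $n$, at distance $d\le\rho$ from $\Gamma(x^0)$. By Gronwall's inequality it stays within $C/n$ of the solution with the same initial point. For large $n$ it therefore remains in the region of Step 1, and it ends at distance at most $d/2+C/n$.

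Consequently, if $n_0$ is large and $W_{n_0}$ is within $\rho$ of $\Gamma(x^0)$, then the regular regime continues forever and $\operatorname{dist}(W_n,\Gamma(x^0))\to0$. Each block lasts more than a period, so every point of $\Gamma(x^0)$ is a cluster point. Since $c_i\asymp1/n$, we have $\|x^k\|\asymp1/k$ and $A_i\to b_i$. Proposition 3 then identifies $x^*=0$. This gives (ii) and (iii), and also (i) for the regular regime.

**Step 3:** Take first $x^0=(0,0,0,1)$, and fix $(\xi^*,v^*)\in\Gamma$. Put
$$m_1=\frac{\xi_1^*}3-\frac1{12},\qquad m_2=\frac{\xi_2^*}3,\qquad m_3=\frac{\xi_3^*}3,\qquad y_i=1-\sum_{j\le i}m_j,$$
$$p_i=\sqrt{y_i/m_i},\qquad c_i^*=\frac\beta{3n_0v_i^*},\qquad t_i=\frac{K+p_i}K\,c_i^*.$$
The numbers $p_i^2$ are close to $3$, $5/4$ and $1/4$, so $p_i<1.8$.

In the first cycle, index $i$ is visited with $u_i=0$ and $y>1/3$. For large $n_0$ the third piece in (2) is strictly largest there. Hence $L_i$ becomes $\{y+p_iu_i\le t_i\}$. Up to errors $O(1/n_0)$, this step gives $\lambda_i=m_i$, $u_i=-m_ip_i$ and $y=y_i$.

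In the second cycle, Lemma 5 applies with $\sigma=-1$, $A=\lambda p_i$ and $\alpha=\lambda t_i$. Indeed, $y$ is close to $1/12$ at the first step and is $O(1/n_0)$ at the other two, while $c'=c_i^*$ and $A'=-c_i^*/K$. The resulting state is regular with sign $+1$, and
$$W_{n_0}=(\xi^*,v^*)+O(1/n_0).$$

Fix $n_0$ large enough for Step 2, and so that this error is less than $\rho/2$. The conditions used in these six steps hold strictly. By continuity, the hypothesis of Step 2 holds for all $x^0$ in some neighborhood $U\subseteq U_0$ of $(0,0,0,1)$. ∎

By (i), the example also applies to variants of Algorithm 2 that differ only in how they treat a satisfied constraint.

## 4 Divergence for Smooth Constraints

### 4.1 The Constraints

We now work in the plane, with $x=(u,y)$ and $x^0=(0,1)$.

* **Assumption (B1).** The closed convex sets $Q_1,Q_2$ are mirror images under $u\mapsto-u$. Near the origin, $Q_i=\{h_i\le0\}$, where $h_i(u,y)=y+g_i(u)$, $g_1(u)=g(u)$ and $g_2(u)=g(-u)$. The function $g$ is of class $C^3$, and
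$$g(0)=g'(0)=0,\qquad g''(0)=\kappa:=10^{-2},\qquad g'''(0)=3\tau,\quad\tau\ge10^7.$$
* **Assumption (B2).** $Q_3=\{u+y\le1-2\varepsilon\}$, and the cut for $Q_3$ is $Q_3$ itself. The control is $3,1,2,3,1,2,\dots$.

For small $\varepsilon>0$ we have $x^*=0$. The dual solutions are
$$a_1=(0,t),\qquad a_2=(0,1-t),\qquad a_3=0,\qquad0\le t\le1.\tag{8}$$
For $i=1,2$ and small $s$, define the tangent half-plane
$$H_i(s)=\{y\le\ell_{i,s}(u)\},\qquad\ell_{i,s}(u)=-g_i(s)-g_i'(s)(u-s).$$

* **Assumption (B3).** For $i=1,2$, the cut at $(u,y)\notin Q_i$ with $|u|$ small is a half-plane $H_i(s)$. Either always $s=u$, in which case we put $\vartheta=0$, or it is always the nearest point cut, in which case we put $\vartheta=1$.

Taylor's formula gives, as $u,s\to0$,
$$h_i(u,\ell_{i,s}(u))=\big(\tfrac\kappa2+o(1)\big)(u-s)^2,\qquad h_1-h_2=(\tau+o(1))u^3.\tag{9}$$
If $L_i=H_i(s_i)$, then $a_i=\lambda_i(g_i'(s_i),1)$, and we call $\lambda_i$ the *weight* of $Q_i$. When $a_3=0$, equation (1) reads
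$$u=-\lambda_1g_1'(s_1)-\lambda_2g_2'(s_2),\qquad y=1-\lambda_1-\lambda_2.\tag{10}$$

**Lemma 7** *Consider a step with index $i\in\{1,2\}$ from $x=(u,y)$, where $L_i=H_i(s)$ has weight $\lambda$. Let $H_i(s')$ be the cut if $x\notin Q_i$, and let $s'=s$ otherwise. Put $p=g_i'(s)$, $p'=g_i'(s')$, $h=y-\ell_{i,s'}(u)$, and*
$$\lambda'=\lambda+\frac{h+\lambda p'(p-p')}{1+p'^2},\qquad x'=(u',y')=x+\lambda(p,1)-\lambda'(p',1).\tag{11}$$
*Suppose that $\lambda'>0$. If a cut is made, suppose also that $s,s',u'$ are small and*
$$|u'-s'|\le\tfrac12|u'-s|.\tag{12}$$
*Then the next iterate is $x'$, and $L_i$ becomes $H_i(s')$ with weight $\lambda'$. If a cut is made, then*
$$u-s'=\frac{\vartheta p'h}{1+p'^2},\qquad u'-s'=\frac{\lambda(p-p')-(1-\vartheta)p'h}{1+p'^2},\tag{13}$$
*and $h\sim h_i(x)$ as $x\to0$. For a first cut, when $L_i=R^2$, the same holds with $\lambda=0$ and without (12).*

**Proof.** Formula (11) gives the projection of $x+a_i$ onto $H_i(s')$. By (9) and (12), $\ell_{i,s'}(u')\le\ell_{i,s}(u')$. So $x'\in L_i$, and $x'$ is also the projection onto $L_i\cap H_i(s')$.

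The first identity in (13) restates (B3), and the second follows from it and (11). Finally, $h_i(x)-h=O((u-s')^2)=o(h)$. ∎

The proof of the theorem follows a configuration that reproduces itself on ever smaller scales. Put
$$B=\frac12\Big(\frac\kappa{\tau(1+\kappa)^2}\Big)^{1/3}\le5\cdot10^{-4},\qquad\eta=\frac{(1+\kappa)^2B}{\kappa^3}<520.$$

**Definition 8** Let $\sigma>0$ be small, $p=g_1'(\sigma)$ and $c=\ell_{1,\sigma}(0)$, so that $p\sim\kappa\sigma$ and $c\sim p^2/(2\kappa)$. The state just after a step with index 2 is a *$p$-state* if:

* $a_3=0$, and $L_1=H_1(\sigma)$ has weight $\mu_0>0$;
* $L_2=H_2(s_0)$ has weight $\nu_0>0$, and $|s_0|\le2p$;
* with $u_0$ the abscissa of the iterate and $e_0=u_0-s_0$, one of the following holds:

  (a) $\eta/2\le\nu_0^2/p\le2\eta$ and $1/2\le e_0/(\nu_0p)\le2$;

  (b) $\nu_0\le p$, $|e_0|\le100cp$ and $e_0\notin(-2cp,-cp/4)$.

A *mirrored $p$-state* is obtained by reflecting $u$ and interchanging the indices 1 and 2.

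### 4.2 The Oscillation Theorem

**Theorem 9** *Let (B1)–(B3) hold and let $\varepsilon>0$ be sufficiently small. Then the set of cluster points of the corrections of Algorithm 2 is the whole segment (8). Moreover,*
$$\liminf_{k\to\infty}k\,\|x^k-x^*\|>0,\qquad\limsup_{k\to\infty}\sqrt k\,\min_{l\le k}\|x^l-x^*\|>0.\tag{14}$$

**Proof.** There are five steps. Step 1 reaches a $p$-state. Steps 2 and 3 show that $L_1$ then stays unchanged while almost all of its weight passes to $Q_2$. Step 4 reaches a mirrored state on the scale $p^2$. Step 5 draws the conclusions. The function $g$ is fixed, and the estimates in Steps 2–4 are uniform over $p$-states as $p\to0$.

**Step 1:** Let $\varepsilon\to0$ and put $b=1/(1+\vartheta\kappa)$. By Lemma 7, (9) and (10), the first six steps are as follows.

1. Index 3 gives $x^1=(-\varepsilon,1-\varepsilon)$ and $a_3=(\varepsilon,\varepsilon)$.
2. Index 1 cuts at $s\sim-b\varepsilon$. It gives $\lambda_1\sim1$ and $u\sim-(1-\kappa b)\varepsilon$.
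3. Now $h_2>h_1\ge0$, so index 2 cuts at $s\sim u$. Its weight is $\sim\kappa^3\varepsilon^2/2$ if $\vartheta=0$, and is $O(\varepsilon^3)$ if $\vartheta=1$.
4. Index 3 adds $(\varepsilon,\varepsilon)$ to the iterate and sets $a_3=0$. Thus $u\sim\kappa b\varepsilon$ and $y\sim\varepsilon$.
5. Index 1 cuts at $\sigma\sim\kappa b\varepsilon$. It gives $u\sim-p$, where $p\sim\kappa^2b\varepsilon$.
6. Now $h_2\sim(1+\kappa)^2c$, so index 2 cuts at $s_0\sim-p$. Its new weight is $\nu_0=O(p^2)$.

In the last two steps, the ratio $|u'-s'|/|u'-s|$ tends to $\kappa/(1-\kappa)$ and to $0$, respectively. So (12) holds.

If $\vartheta=1$, then (13) gives $e_0=O(\varepsilon^4)=o(cp)$. If $\vartheta=0$, the previous weight and slope of $L_2$ are $\sim c$ and $\sim-99p$, so
$$e_0/(cp)\to-99+\kappa+\kappa(1+\kappa)^2.$$
In both cases we have a $p$-state of type (b). All later iterates will be near the origin. Steps with index 3 therefore change nothing, and we omit them.

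**Step 2:** Start from any $p$-state. By (10), $\mu_0\sim1$ and $u_0\sim-p$. A *round* is a step with index 1 followed by a step with index 2.

Suppose that after $n$ rounds $L_1$ is still $H_1(\sigma)$, that $L_2=H_2(s_n)$, and that their weights $\mu_n,\nu_n$ are positive. Let $(u_n,y_n)$ be the iterate, put $e_n=u_n-s_n$, and suppose that
$$-2p\le u_n\le-Bp^2/2,\qquad|e_n|\le p^{1/4}|u_n|.\tag{15}$$
Then (9) and (10) give
$$y_n\sim-\kappa u_n^2/2,\qquad\mu_n+\nu_n\sim1,\qquad\mu_np\sim(1+\kappa\nu_n)|u_n|,\tag{16}$$
$$h_1(u_n,y_n)=\big(\tfrac\kappa2+o(1)\big)e_n^2-(\tau+o(1))|u_n|^3.\tag{17}$$

Assume that (17) is nonpositive. Then index 1 makes no cut. By (11), it lowers $\mu_n$ by
$$d_n=\frac{c-pu_n-y_n}{1+p^2}\in[0.99c,\,1.05c]\tag{18}$$
and adds $d_n(p,1)$ to the iterate. The weight stays positive because $\mu_n\ge Bp/3$.

At the new point $h_2\sim d_n$, so index 2 makes a cut. In the notation of Lemma 7, $|p'|\le(2\kappa+o(1))p$, and hence $|p'h|\le0.03cp$. Put $\Delta_n=s_{n+1}-s_n$. Equations (11) and (13) give $\nu_{n+1}-\nu_n\sim d_n$ and
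$$\Delta_n=e_n+\gamma_n,\qquad e_{n+1}=-(\kappa+o(1))\nu_n\Delta_n+r_n,\qquad u_{n+1}-u_n=\gamma_n+e_{n+1},\tag{19}$$
where
$$\gamma_n=pd_n-\frac{\vartheta p'h}{1+p'^2}\in[0.9cp,\,1.1cp],\qquad r_n=-\frac{(1-\vartheta)p'h}{1+p'^2},\qquad|r_n|\le0.03cp.$$
If $|\Delta_n|\ge cp/2$, then $|e_{n+1}|\le|\Delta_n|/3$, which implies (12).

Thus (19) describes the next round whenever (15) holds, (17) is nonpositive, and $|\Delta_n|\ge cp/2$.

**Step 3:** We first show that within three rounds
$$|e_n|\le cp/10.\tag{20}$$
In case (b), we have $cp/2\le|\Delta_0|=O(cp)$ and $\nu_0\le p$. So (20) holds for $n=1$.

In case (a), $\nu_n\sim\nu_0\asymp p^{1/2}$ for $n\le3$. Equation (19) gives, successively,
$$e_0\asymp p^{3/2},\qquad e_1\sim-\kappa\nu_0e_0\asymp p^2,\qquad e_2\sim\kappa^2\nu_0^2e_0\asymp p^{5/2}.$$
Each is much larger in absolute value than $cp\asymp p^3$, so $\Delta_n\sim e_n$ for $n\le2$. Furthermore,
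$$\kappa^3\nu_0^3e_0\le8\kappa^3\eta^2p^3\sim16\kappa^4\eta^2cp,\qquad16\kappa^4\eta^2<0.05.$$
So (20) holds for $n=3$.

During these initial rounds, in either case, $u_n\sim-p$ and $e_n^2\le8\eta p^3$. Hence (15) holds, and (17) is negative because $4\kappa\eta<\tau$. This justifies the use of (19).

Once (20) holds, (19) gives $\Delta_n\in[0.8cp,1.2cp]$ and reproduces (20). It also gives
$$u_{n+1}-u_n\in[0.8cp,\,1.2cp].\tag{21}$$
By (20), expression (17) is negative as long as $|u_n|\ge p^{7/4}$.

When $|u_n|\le p^{3/2}$, we have $\nu_n\sim1$, $\gamma_n\sim cp$ and $r_n=o(cp)$. Therefore
$$e_{n+1}=-\kappa(e_n+cp)+o(cp).$$
This recursion is contracting. By (21), the number of rounds between $|u_n|=p^{3/2}$ and $|u_n|=p^{7/4}$ tends to infinity. From then on,
$$e_n\sim-\frac{\kappa cp}{1+\kappa}\sim-\frac{p^3}{2(1+\kappa)},$$
and (17) becomes
$$h_1(u_n,y_n)=(\tau+o(1))B^3p^6-(\tau+o(1))|u_n|^3.$$
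The increments (21) are $o(p^2)$. So there is a first $N$ with $h_1(u_N,y_N)>0$, and (15) holds up to that time. Put $\rho=|u_N|$. Using (16) and (21), we obtain
$$\rho\sim Bp^2,\qquad s_N\sim-\rho,\qquad\mu_N\sim(1+\kappa)Bp,\qquad N\asymp p^{-2}.\tag{22}$$

**Step 4:** We claim that the next five steps all make cuts, with the following limits.

| Step | Index | $s'/\rho$ | $u'/\rho$ |
|---|---|---|---|
| 1 | 1 | $-1$ | $\kappa$ |
| 2 | 2 | $\kappa$ | $-\kappa^2$ |
| 3 | 1 | $-\kappa^2$ | $-\kappa^2$ |
| 4 | 2 | $-\kappa^2$ | $\kappa^3$ |
| 5 | 1 | $\kappa^3$ | $\kappa^3$ |

The rows are verified in order, as follows.

*A cut is made.* For the first step this is the definition of $N$. Before steps 2, 3 and 5, the iterate lies on a tangent line at horizontal distance $\asymp\rho$ from the point of tangency. By (9), both $h_1$ and $h_2$ are then positive and of order $\rho^2$. Before step 4 we have $u<0$, so $h_2>h_1\ge0$.

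*The entries are correct.* By (11), each step changes a weight by $O(\rho^2)$. For the first step this uses $\mu_Np=O(\rho)$. So $\lambda_1\sim\mu_N\asymp\rho^{1/2}$ and $\lambda_2\sim1$ throughout. Equation (13) gives $s'\sim u$. Equation (10) gives $u'=-\kappa s+o(\rho)$, where $H_2(s)$ is the half-plane stored for $Q_2$ after the step.

*Condition (12) holds.* The ratio $|u'-s'|/|u'-s|$ in (12) tends to $0$ in steps 1, 3 and 5, and to $\kappa/(1-\kappa)$ in steps 2 and 4. In step 1 this uses $\rho=o(\sigma)$.

Now reflect the plane and interchange the indices. The parameters of Definition 8 become
$$p^+\sim\kappa^3\rho\sim\kappa^3Bp^2,\qquad s_0^+\sim-p^+,\qquad\nu_0^+\sim(1+\kappa)Bp.\tag{23}$$
Thus $(\nu_0^+)^2/p^+\to\eta$. Applying (13) to the fifth step gives $e_0^+\sim(1+\kappa)\nu_0^+p^+$. We have reached a mirrored $p^+$-state of type (a).

**Step 5:** For small $\varepsilon$, Steps 2–4 can be repeated forever, with the roles of the two sets alternating. Let phase $j$ start at time $k_j$ with parameter $p_j$. By (22) and (23),
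$$p_{j+1}\asymp p_j^2,\qquad p_j\to0,\qquad k_{j+1}\asymp p_j^{-2}\asymp p_{j+1}^{-1}.$$
In each phase one weight falls from $1+o(1)$ to $o(1)$, in steps of size $O(p_j^2)$. The sum of the weights tends to 1, and the stored slopes tend to 0. Hence the cluster set is exactly (8).

While the falling weight is at least $1/2$, (16) gives $\|x^k\|\ge p_j/4$, and $p_j\asymp1/k_j\ge1/k$. By (18), this lasts until a time of order $p_j^{-2}$. For the rest of the phase $k\asymp p_j^{-2}$, and Steps 3 and 4 give $\|x^k\|\ge p_{j+1}/2\asymp1/k$. This proves the first part of (14).

The same estimates show that, for large $j$, all iterates up to a time of order $p_j^{-2}$ have norm at least $p_j/4$. This proves the second part. ∎

The slow convergence is caused by the use of half-spaces, as the next result shows.

**Proposition 10** *Let (B1) and (B2) hold, with $\varepsilon$ small. In Dykstra's original algorithm, where $x^{k+1}=P_{Q_{i(k)}}z^k$, the iterates and the corrections converge linearly.*

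**Proof.** For $i=1,2$, the projection onto $Q_i$ is nonexpansive and maps the nonnegative $y$-axis to the origin. After four steps, therefore, $a_3=0$, while the iterate and the first components $A_1,A_2$ of $a_1,a_2$ are $O(\varepsilon)$.

Consider a later step with index $i$, and let $\{i,j\}=\{1,2\}$. It projects $z=x+a_i=x^0-a_j$. This point has abscissa $-A_j$, and its height lies between that of $x$ and 1. Inductively, its projection is near the origin.

If $z\in Q_i$, then $a_i$ becomes zero. The next step with index $j$ projects $x^0$ and reaches $x^*$, and nothing changes afterwards.

Otherwise the new iterate is $(s,-g_i(s))$, where $s+\lambda g_i'(s)=-A_j$ and $0<\lambda\le2$. The two terms on the left have the same sign, so $|s|\le|A_j|$. The new $A_i$ then satisfies $|A_i|\le4\kappa|A_j|$. Thus the iterates decay geometrically, and so do the increments of the corrections. ∎

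## 5 Particular Cases

Each case below satisfies (A1)–(A3), so the convergence theorem of [7] applies to it. By (14), each shows that the bound $O(k^{-1/2})$ of Proposition 3 cannot be replaced by $o(k^{-1/2})$, even for the best iterate on a fixed problem. We have not optimized the constants.

### 5.1 Polynomial Constraints with Gradient Cuts

Let $M=10^9$, and take
$$q_{1,2}(u,y)=y+\frac{u^2\pm Mu^3+M^2u^4}{200},\qquad q_3(u,y)=u+y-1+2\varepsilon.$$
These functions are convex, since $2\pm6t+12t^2>0$ for all real $t$. Assumption (B1) holds with $\tau=M/100$. The gradient cut for $q_i$ at $(u,y)$ is $H_i(u)$, so Theorem 9 applies with $\vartheta=0$. This is the method of [7, Section 5.1] without underrelaxation.

### 5.2 Ellipses with Nearest Point Cuts

Let $M=10^{11}$, keep $q_3$, and take
$$q_{1,2}(u,y)=(u\mp My)^2+(y+100)^2-100^2.$$
The sets $Q_1,Q_2$ are bounded by congruent ellipses. Solving $q_1=0$ near the origin gives
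$$g(u)=\frac{u^2}{200}+\frac{Mu^3}{20000}+O(u^4).$$
So (B1) holds with $\tau=M/10^4$, and Theorem 9 applies with $\vartheta=1$. Always choosing the deepest possible cut therefore prevents neither the divergence nor the slow rate.

### 5.3 Two Constraints

With one constraint, the correction $x^0-x^k$ converges. Two constraints suffice for the conclusions of Theorem 9 if one of them may be nondifferentiable away from $x^*$.

In Section 5.1, delete $q_3$, use the control $1,2,1,2,\dots$, and replace $q_1$ by
$$\max\{\,q_1(u,y),\ 2(y-\ell_{1,\sigma}(u))\,\}$$
with $\sigma>0$ small. This does not change $Q_1$. At $x^0$ the second term is the larger, so the first cut is $H_1(\sigma)$. By Lemma 7, the next step gives
$$s_0\sim-p,\qquad\nu_0\sim(1+\kappa)^2c,\qquad e_0\sim\kappa(1+\kappa)^2cp.$$
This is a $p$-state of type (b). All later cuts for $Q_1$ are made at points with $u=O(p^2)$ and $y=O(p^4)$, where the second term is $-2c+O(p^3)<0$. Steps 2–5 of the proof of Theorem 9 therefore apply unchanged.

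**Remark 11** By Proposition 3, the corrections converge when the dual solution is unique, so nonuniqueness is unavoidable in our examples. Theorem 9 uses a particular starting point and the rule that a satisfied constraint produces no cut. Theorem 6 needs neither.
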